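# The critical constant of iterative denoising in large libraries of random bases

Claude

*Autonomous unpublished manuscript*

***Abstract*— Iterative denoising repeatedly deletes the coefficients that exceed $F$ times the current standard deviation. This letter finds the critical value of $F$ when the iterations switch among $L$ independent, uniformly random orthonormal bases and the input is independent of these bases. The signal length, the number of iterations and $L$ tend to infinity in that order. With a cyclic or greedy choice of basis, the fraction of the energy kept as noise jumps from 0 to 1 at $F^2=2\ln L+3\ln\ln L+\ln(4/\pi)$. Non-null fixed points lie close to the input on both sides of this value, so the fixed-point criterion used for a single basis does not detect the transition. For white Gaussian noise, every library with a tenth of the critical number of bases keeps a fixed fraction of the energy.**

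## I. Introduction

In the iterative denoising methods of Starck and Bijaoui [1] and Coifman and Wickerhauser [2], large coefficients are moved, layer by layer, from the noise estimate to the signal estimate. A usual threshold is a constant $F$ times the standard deviation of what remains. If $F$ is too small, the noise estimate collapses and nothing is denoised.

For a single orthonormal basis this problem is well understood. Ranta *et al.* reduced the iteration to a scalar fixed-point descent [3] and gave a sufficient lower bound on $F$ for generalized Gaussian coefficients [4]. Lacaux *et al.* [5] then found the exact critical value. The reduction sets aside one feature of the method of [2], the change of basis between iterations. We ask what becomes of the critical constant when the basis may change. A deletion in one basis then creates outliers in the others, and no scalar recursion is available.

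Extreme value thresholds for redundant systems [6] keep every noise coefficient below the threshold, and so grow with the signal length. Closer to our question, Davis, Mallat and Avellaneda [7] described the residuals of matching pursuit by a heuristic stochastic differential equation. Fletcher and Rangan [8] gave a rigorous Brownian analysis of sparse recovery by orthogonal matching pursuit, where a deleted coefficient cannot return. We know of no earlier determination of the critical constant for a redundant library.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $L$ random bases, the relevant quantity is

$$\kappa=LF^3\varphi(F).\tag{1}$$

We show that for large $F$, long signals, and a number of iterations that does not grow with the length, the transition occurs at $\kappa=1$. Below it, every selection rule keeps a fraction $1-O(F^{-2})$ of the noise energy. Above it, the cyclic and greedy rules eventually keep at most $2e^{-F^{1/4}}$.

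Section II defines the algorithm and gives a bound valid for all libraries. Section III describes the iterations in random bases, and Section IV locates the transition. Section V discusses fixed points and the limits of the result, and Section VI concludes.

## II. Iterative denoising in a library of bases

We equip $\mathbb R^N$ with the norm $\|x\|^2=N^{-1}\sum x_i^2$ and scale the input so that $\|z\|=1$. A library is a family of orthogonal matrices $O_1,\dots,O_L$. Its coefficients are indexed by $\Omega=\{1,\dots,L\}\times\{1,\dots,N\}$, and $\mu$ is the counting measure on $\Omega$ divided by $N$. The analysis operator $A:\mathbb R^N\to L^2(\mu)$ is $Ax=(O_\ell x)_\ell$.

The noise estimate starts at $r_0=z$. With $\sigma_k=\|r_k\|$, step $k$ is:

1) choose a basis $\ell_k$;
2) find its outliers $E_k=\{(\ell_k,i):|(O_{\ell_k}r_{k-1})_i|\ge F\sigma_{k-1}\}$;
3) delete them: put $c_k=1_{E_k}Ar_{k-1}$ and $r_k=r_{k-1}-A^*c_k$.

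For $L=1$ this is the algorithm of [4], where $F$ is written $F_a$. The *cyclic* rule visits the bases in turn. The *greedy* rule chooses a basis maximizing $\|c_k\|$.

Put $\tau_k=-\ln\sigma_k^2$ and $S_{a,b}=\bigcup_{a<j\le b}E_j$. Since $\sigma_{j-1}^2-\sigma_j^2=\|c_j\|^2\ge F^2\sigma_{j-1}^2\mu(E_j)$,

$$F^2\mu(S_{a,b})\le F^2\sum_{a<j\le b}\mu(E_j)\le\tau_b-\tau_a.\tag{2}$$

"With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $F\to\infty$, uniformly in the admissible $L$ and in the sequence of bases. The letters $c,C$ denote positive absolute constants.

Let $\mathcal V_S$ be the span of the basis vectors indexed by $S\subset\Omega$. Thus $r_k\in z+\mathcal V_{S_{0,k}}$. We begin with a counting bound of the rate–distortion type used in [9].

**Lemma 1** *Let $z$ be uniform on the sphere and independent of the library, and let $\eta>0$. W.h.p., every $S$ with $\mu(S)\le1/2$ satisfies*

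$$-\ln\operatorname{dist}^2(z,\mathcal V_S)\le\Lambda(\mu(S))+\eta,\qquad \Lambda(s)=\frac{s}{1-s}\Big(2\ln L+3\ln\frac es\Big).$$

*Proof:* Let $|S|=n=sN\geq1$, and enlarge $\mathcal V_S$ to dimension $n$ if necessary. For $x<1-s$, the projection bound [10, Lemma 2.2] gives

$$\mathbb P(\operatorname{dist}^2\le x)\le\Big(\frac{x}{1-s}\Big)^{\frac{N-n}2}\Big(\frac{1-x}{s}\Big)^{\frac n2}\le x^{\frac{N-n}2}\Big(\frac es\Big)^{\frac n2}.$$

For $x\ge1-s$ the last expression is at least 1. There are at most $(eL/s)^n$ sets of size $n$. With $x=e^{-\Lambda(s)-\eta}$, their total failure probability is at most $e^{-\eta N/4}$. Sum over $n$. ■

The function $\Lambda$ is increasing, and (1) gives

$$\Lambda(t/F^2)=\frac{t}{1-t/F^2}\Big(1+\frac1{F^2}\ln\frac{2\pi e^3\kappa^2}{t^3}\Big).\tag{3}$$

**Proposition 1** *Let $z$ be normalized white Gaussian noise, $F\ge3$ and $\kappa\le1/10$. For any library independent of $z$, w.h.p. $\sigma_k^2>e^{-3}$ for all $k$ and all choices of bases.*

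*Proof:* Since $2\pi e^3/2700<e^{-3}$, (3) gives $\Lambda(3/F^2)<3$. Put $n=\lceil3N/F^2\rceil$. By Lemma 1, w.h.p. every vector of $z+\mathcal V_S$ with $|S|\le n$ has energy greater than $e^{-3}$.

If $n$ deletions were ever made, counting repetitions, interrupt the algorithm just after the $n$th. As in (2), the remaining energy would be at most $e^{-F^2n/N}\le e^{-3}$, which is impossible. So fewer than $n$ deletions occur, and the claim follows. ■

## III. A probabilistic description of the iterations

From now on the $O_\ell$ are independent Haar matrices, and $z$ is any unit vector independent of them. After a common random rotation we may take $z$ uniform, so Lemma 1 applies.

Put $B=AA^*-I$ and $\theta(s)=C\sqrt{s\ln(eL/s)}$. W.h.p. the following restricted isometry bound holds for all $s\le1$ with $\theta(s)\le1$:

$$\|1_SB1_S\|\le\theta(s)\quad\text{whenever }\mu(S)\le s.\tag{4}$$

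Indeed, for a unit vector $f=(f^\ell)_\ell$ we have $A^*f=\sum\|f^\ell\|U_\ell$, with $U_\ell$ independent and uniform on the sphere. Its norm is a 1-Lipschitz function of $(U_\ell)$ with second moment 1. Concentration on products of spheres [11] gives $\mathbb P(|\|A^*f\|^2-1|>t)\le Ce^{-cNt^2}$ for $t\le1$. As in [12], (4) follows by a union bound over the supports of each size $n$ and a net of $9^n$ points on each support.

The next lemma says that recently deleted coefficients stay small, and that successive layers are nearly orthogonal.

**Lemma 2** *Assume (4), with $F$ large and $\kappa\le F^7$. If $F^{-2}\le\omega\le F^{-1}$, $a\le b$ and $\tau_b-\tau_a<\omega$, then*

$$\|1_{S_{a,b}}Ar_b\|\le C\omega\sigma_b,\qquad \|r_a-r_b\|^2\le(1+C\sqrt\omega)(\tau_b-\tau_a)\sigma_a\sigma_b.$$

*Proof:* For $J=(s,t]\subset(a,b]$ put $\Delta_J=\sigma_s^2-\sigma_t^2$, $S_J=S_{s,t}$ and $d_J=\sum_{i\in J}c_i$. Then $\Delta_J\le2\omega\sigma_b^2$ and $\mu(S_J)\le\Delta_J/(F\sigma_b)^2$. Let $\theta_j=\theta(2^{1-j}\omega/F^2)$ and $\rho_j=3\sum_{i\ge j}\theta_i$. As $\ln L\le F^2$, we have $\rho_0\le C\sqrt\omega\le1/4$. We prove, for all $j\geq0$, that

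$$\Delta_J\le2^{1-j}\omega\sigma_b^2\ \Longrightarrow\ \|1_{S_J}Ar_t\|\le\rho_j\sqrt{\Delta_J}.\tag{5}$$

Note first that

$$\Delta_J=\|A^*d_J\|^2+2\langle Ar_t,d_J\rangle.\tag{6}$$

By (4) and (6), the conclusion of (5) implies $\|d_J\|\le2\sqrt{\Delta_J}$.

We use induction on the length of $J$, the empty case being trivial. Choose $i\in J$ such that $J_1=(s,i-1]$ and $J_2=(i,t]$ each lose at most $\Delta_J/2$. On $S_J\setminus S_{J_2}$,

$$Ar_t=1_{E_i^c}Ar_{i-1}-B(c_i+d_{J_2}),$$

and there the first term vanishes outside $S_{J_1}$. Hence

$$\begin{aligned}\|1_{S_J}Ar_t\|&\le\big(\|1_{S_{J_1}}Ar_{i-1}\|^2+\|1_{S_{J_2}}Ar_t\|^2\big)^{1/2}+\theta_j\|c_i+d_{J_2}\|\\&\le(\rho_{j+1}+3\theta_j)\sqrt{\Delta_J}.\end{aligned}$$

This proves (5). Taking $J=(a,b]$ and $j=0$ gives the first claim. Then (6) gives $\|r_a-r_b\|^2\le(1+4\rho_0)\Delta_J$, which implies the second. ■

Near $\kappa=1$ the algorithm almost attains the bound of Lemma 1. This forces the residual to keep moving in new directions.

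**Lemma 3** *Let $F$ be large, $\kappa\le F^7$ and $\omega=F^{-5/4}$. W.h.p., whenever $\tau_j+\omega<\tau_k<F^{1/4}$,*

$$\operatorname{dist}^2\big(r_k,\operatorname{span}(r_0,\dots,r_j)\big)\ge\tfrac34\omega\sigma_k^2.$$

*Proof:* Write $\mathcal V_i=\mathcal V_{S_{0,i}}$, and let $\pi_i$ be the common projection of $z$ and $r_i$ on $\mathcal V_i^\perp$. By (2), (3) and Lemma 1 with $\eta=F^{-2}$,

$$e^{-\gamma}\sigma_i^2\le\|\pi_i\|^2\le\sigma_i^2\quad(i\le k),\qquad\gamma=CF^{-3/2}=o(\omega).$$

In particular $\|r_k-\pi_k\|^2\le\gamma\sigma_k^2$. The vectors $r_0,\dots,r_j$ lie in $\mathbb R\pi_j\oplus\mathcal V_j$. Since $\pi_k\perp\mathcal V_j$ and $\langle\pi_k,\pi_j\rangle=\|\pi_k\|^2$, the squared distance from $\pi_k$ to this space is

$$\|\pi_k\|^2\big(1-\|\pi_k\|^2/\|\pi_j\|^2\big)\ge e^{-\gamma}(1-e^{\gamma-\omega})\sigma_k^2=(1-o(1))\omega\sigma_k^2.$$

The triangle inequality concludes the proof. ■

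We now replace the sample of coefficients by a probability law, as [4] does for one basis. Fix $\ell_1,\dots,\ell_k$ and put $\ell_0=0$. Let $G_0,\dots,G_k$ be independent standard normal variables and $\mathcal F_j=\sigma(G_0,\dots,G_j)$, with $\mathcal F_{-1}$ trivial.

In the *limit model*, $\Omega$ consists of $L$ copies of this probability space, and $\mu$ gives each copy mass 1. Signals are combinations of orthonormal vectors $e_0,e_1,\dots$, and $Ae_j$ equals a variable $Y_j^\ell$ on copy $\ell$. Start with $r_0=e_0$ and $Y_0^\ell=G_0$. At step $j$, define $E_j$ and $c_j$ as before. Gram–Schmidt orthonormalization writes $c_j=\sum_{i\le j}b_iY_i^{\ell_j}$ and thereby defines $Y_j^{\ell_j}$. Set

$$Y_j^\ell=G_j\quad(\ell\ne\ell_j),\qquad r_j=r_{j-1}-\sum_{i\le j}b_ie_i.$$

If $b_j=0$, then $e_j$ and the $Y_j^\ell$ are omitted. On each copy the $Y_j^\ell$ are orthonormal. The set $E_j$ is $\mathcal F_{j-1}$-measurable, and $\operatorname{span}(r_i)_{i\le j}=\operatorname{span}(e_i)_{i\le j}$.

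**Lemma 4** *Suppose that $\sigma_{k-1}>0$ in the model. For each $\ell$, the joint empirical law of the coefficients of $r_0,\dots,r_k$ in basis $\ell$ and of the indicators of $E_1,\dots,E_k$ converges to its law in the model as $N\to\infty$. The convergence is in probability and includes second moments.*

*Proof:* We use the conditioning method of [13], [14]. We construct orthonormal vectors $e_0^N=z,e_1^N,\dots$ with three properties at each stage $j$:

- the empirical law of $(O_\ell e_i^N)_{i\le j}$ converges to the law of $(Y_i^\ell)_{i\le j}$;
- the true residual is at vanishing distance from the model residual with each $e_i$ replaced by $e_i^N$;
- given all the $e_i^N$ and $O_\ell e_i^N$ with $i\le j$, the $O_\ell$ are independent Haar isometries between the orthogonal complements of these families.

These hold for $j=0$. Assume them for $j-1$. Each model coefficient equals, at every point, one of finitely many linear forms in the $G_i$. Its law therefore has no atom at $\pm F\sigma_{j-1}$. Thresholding the approximate residual at the model threshold thus gives the true $c_j$ and $E_j$, up to errors of vanishing norm and measure.

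If $b_j=0$, nothing more is needed. Otherwise, orthonormalize this approximate $c_j$ against the $O_{\ell_j}e_i^N$, $i<j$. Call the result $y$ and put $e_j^N=O_{\ell_j}^Ty$. For $\ell\ne\ell_j$, the vector $O_\ell e_j^N$ is conditionally uniform on a unit sphere of bounded codimension. It is therefore an independent standard Gaussian vector, up to an error of vanishing norm. Each new image was requested at an already known vector, so the conditional Haar property persists. ■

Consequently (2) and Lemmas 2 and 3 hold in the model. Lemma 1 becomes

$$\tau_k\le\Lambda(\mu(S_{0,k}))\quad\text{if }\mu(S_{0,k})<1/2.\tag{7}$$

## IV. The critical constant

Fix $0<\delta<1$. In this section, "large $F$" and the asymptotic symbols may depend on $\delta$.

For the subcritical case we use three classical facts on centred Gaussian vectors.

- Enlarging the covariance decreases the probability of a symmetric convex set (Anderson [15]).
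- With unit variances, lowering the correlations stochastically increases the maximum (Slepian, see [16]).
- If $X$ is stationary with covariance $e^{-|t|/2}$, then Pickands' lemma [16] states that, as $x\to\infty$,

$$\mathbb P\Big(\sup_{[0,M/x^2]}X\ge x\Big)\sim H(M)\frac{\varphi(x)}x,\qquad\text{where }\lim_{M\to\infty}\frac{H(M)}M=\frac12.\tag{8}$$

**Proposition 2** *There is $M=M(\delta)$ such that, for large $F$ and $\kappa\le1-\delta$, the model satisfies $\tau_k\le M/F^2$ for every $k$ and every sequence of bases.*

*Proof:* Choose $M\ge1$ with $2(1-\delta)H(M+1)<(1-\delta/2)M$. Put $\omega=M/F^2$, and suppose that $k$ is the first index with $\tau_k>\omega$.

Fix a copy and let $S'$ be its part of $S_{0,k-1}$. By (2), $\mathbb P(S')\le M/F^4$. For $x\in\operatorname{span}(e_i)_{i<k}$, the variable $Ax$ is a combination of the $G_i$ and the $c_i$, $i<k$. Outside $S'$ it therefore equals a linear form $\Gamma x$ in the $G_i$, which is unique because $\mathbb P(S')<1$. Hölder's inequality gives

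$$\mathbb E(\Gamma x)^2\le\|x\|^2+C\,\mathbb P(S')^{3/4}\,\mathbb E(\Gamma x)^2.$$

Hence $\mathbb E(\Gamma x)^2\le\beta^2\|x\|^2$ with $\beta=1+O(F^{-3})$.

Until a point is first deleted, $Ar_j=\Gamma r_j$ at that point. Deletion by step $k$ thus requires $\max_{j<k}|\Gamma r_j|/\sigma_j\ge F$. By Anderson's inequality, this has probability at most $2\mathbb P(\max_{j<k}W_j\ge F/\beta)$, where $W$ is centred Gaussian with

$$\mathbb EW_iW_j=\frac{\langle r_i,r_j\rangle}{\sigma_i\sigma_j}\ge1-\frac{\|r_i-r_j\|^2}{2\sigma_i\sigma_j}\ge e^{-(1+o(1))|\tau_i-\tau_j|/2}.$$

The last inequality comes from Lemma 2, applied with $2\omega$. Slepian's inequality and (8), summed over the copies, give

$$F^4\mu(S_{0,k})\le2\kappa\big(H(M+1)+o(1)\big)\le(1-\delta/2)M.$$

Now (7) and (3) yield $\tau_k\le(1+o(1))(1-\delta/2)\omega<\omega$, a contradiction. ■

In the supercritical case we must show that the deletions cannot clear the Gaussian tails of all the bases at once.

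**Proposition 3** *Let $F$ be large and $\kappa\ge1+\delta$. For every sequence of bases with $\tau_k<F^{1/4}$, the model satisfies*

$$\mu\big(|Ar_k|>(F+F^{-2})\sigma_k\big)>F^{-5}.\tag{9}$$

*If $\kappa>F^7$, this holds whenever $\sigma_k>0$.*

*Proof:* Write $r_k/\sigma_k=\sum\alpha_je_j$ and $v_j=\sum_{i\ge j}\alpha_i^2$. On copy $\ell$, split $h=Ar_k/\sigma_k$ into a Gaussian part and a memory part:

$$h=\xi+m,\qquad\xi=\sum_{\ell_j\ne\ell}\alpha_jG_j,\qquad m=\sum_{\ell_j=\ell}\alpha_jY_j^\ell.$$

Let $\xi_{<j}$ and $m_{<j}$ be the sums over indices less than $j$. With $w_\ell=\mathbb Em^2$, we have $\operatorname{Var}\xi=1-w_\ell$. Each index contributes to the memory of at most one copy, so

$$\sum_\ell w_\ell\le1,\qquad\int(m-m_{<j})^2\,d\mu\le v_j.\tag{10}$$

Suppose first that $\kappa>F^7$. At least half of the copies have $w_\ell\le2/L$, so $\mu(|\xi|>F+2/F)\ge c\kappa F^{-4}\ge cF^3$. On the other hand $\mu(|m|>1/F)\le F^2$, and (9) follows.

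Now let $\kappa\le F^7$. Call a set *negligible* if its measure is $o(F^{-4})$.

*a) The last window.* Put $\omega=F^{-5/4}$. Let $a$ be the least index with $\tau_k-\tau_a\le\omega$, and let $S=S_{a,k}$. Then

$$\mu(S)\le F^{-3},\qquad v_a\ge\tfrac34\omega,\qquad v_{a+1}\le2\omega.\tag{11}$$

These follow respectively from (2), from Lemma 3 (or from $v_0=1$ if $a=0$), and from Lemma 2. Lemma 2 also gives

$$\mu\big(S\cap\{|h|>F^{7/8}\}\big)\le C\omega^2F^{-7/4}=o(F^{-4}).\tag{12}$$

Discard copy $\ell_a$ and every copy on which $w_\ell+\mathbb P(S)>F/L$. There remain $(1-o(1))L$ copies, and we restrict $\mu$ to them. For a point of $\Omega$, let $\nu$ be its first deletion time in $(a,k]$, with $\nu=\infty$ if there is none.

*b) Old memory does not affect the tail.* We claim that, uniformly for $a<j\le k+1$,

$$\{\nu\ge j,\ |m_{<j}|>F^{-2},\ |\xi|\ge F-2F^{-1/2}\}\quad\text{is negligible.}\tag{13}$$

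Fix a remaining copy. On $\{\nu\ge j\}$, all $c_i$ with $a<i<j$ vanish. Hence $m_{<j}=U+Z$ on that event, where $U$ is $\mathcal F_{a-1}$-measurable and $Z$ is a linear form in $G_a,\dots,G_{j-1}$. By Chebyshev's inequality,

$$\mathbb P(|U+Z|>t)\le(1+t^{-2})F/L.$$

Since $Z$ is centred Gaussian and independent of $U$, the left side is at least $\mathbb P(|Z|>t)$ and at least $\frac12\mathbb P(|U|>t)$. Taking $t=3\sqrt{F/L}$ gives $\operatorname{Var}Z\le9F/L$. The event $|Z|>F^{-2}/2$ is therefore negligible, even after summing over the copies. Also, $D=\{|U|>F^{-2}/2\}$ has probability at most $10F^5/L$.

By (11), the variance of $\xi$ given $\mathcal F_{a-1}$ is at least $\omega/2$. If $\xi'$ is a conditionally independent copy of $\xi$, then $(\xi+\xi')/2$ has variance at most $1-\omega/4$. For $x=F-2F^{-1/2}$, the Cauchy–Schwarz inequality gives

$$\mathbb P(D,\ \xi\ge x)^2\le\mathbb P(D)\,\mathbb P(\xi+\xi'\ge2x)\le\frac{10F^5}L\,e^{-F^2/2-F^{3/4}/10}.$$

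Since $e^{-F^2/2}\le3F^4/L$, we get $\mathbb P(D,\ \xi\ge x)=o(F^{-4}/L)$. The same holds for $-\xi$, which proves (13).

*c) Deletions create variance.* The event $\{\nu=j\}$ belongs to $\mathcal F_{j-1}$. The variable $\xi-\xi_{<j}$ is centred Gaussian and independent of $\mathcal F_{j-1}$, with variance between $v_j-F/L$ and $2\omega$. Hence

$$\mu\big(\nu\le k,\ |\xi-\xi_{<\nu}|>F^{-1/2}\big)\le2e^{-F^{1/4}/4}=o(F^{-4}).\tag{14}$$

For $j>a$ define

$$R_j^\pm=\{\nu=j,\ \pm\xi_{<j}\ge F-F^{-1/2}\},\qquad Q_j=F^4\sum_{i=j}^k\mu(R_i^+\cup R_i^-).$$

By (12)–(14), all but a negligible part of the set counted by $Q_j$ satisfies

$$|\xi|\ge F-2F^{-1/2},\qquad|m_{<j}|\le F^{-2},\qquad|h|\le F^{7/8}.$$

At such points $|m-m_{<j}|\ge(1-o(1))F$. So (10) gives, uniformly in $j$,

$$F^2v_j\ge(1-o(1))Q_j-o(1).\tag{15}$$

*d) A test function.* Suppose that (9) fails, and put $F'=F+2F^{-2}$. A point with $|\xi|>F'$ has $|h|>F+F^{-2}$ or $|m|>F^{-2}$. By (13) with $j=k+1$, the set $\{|\xi|>F',\ \nu=\infty\}$ is therefore negligible. Together with (14), this gives

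$$\{\pm\xi>F'\}\subset\bigcup_jR_j^\pm\quad\text{up to a negligible set.}\tag{16}$$

Consider

$$g(x)=\frac1\delta1_{(0,\delta)}(x)-\frac12\min\Big(\frac{x_+}\delta,1\Big),\qquad \mathcal I=F^4\sum_\pm\int g\big(F(\pm\xi-F')\big)\,d\mu.$$

The function $g$ vanishes for $x\le0$, and $|g|\le1/\delta$. For $x\ge0$, the density of $F(\pm\xi-F')$ divided by $\varphi(F)/F$ tends to $e^{-x}$ and is at most $2e^{-x}$. By dominated convergence,

$$\mathcal I=2\kappa\Big(\int_0^\infty g(x)e^{-x}dx+o(1)\Big)=\kappa\Big(\frac{1-e^{-\delta}}\delta+o(1)\Big).\tag{17}$$

We now bound $\mathcal I$ from above. For $G$ standard normal and $V>0$, $\mathbb Eg(y+\sqrt VG)$ is the average over $t\in(0,\delta)$ of $u(y-t,V)$, where

$$u(y,V)=V^{-1/2}\varphi(y/\sqrt V)-\tfrac12\Phi(y/\sqrt V).$$

The derivative $\partial_yu$ has the sign of $-y-V/2$. Hence

$$\max_yu(y,V)=\psi(V):=\frac12\Big(\frac{\varphi(s)}s-\Phi(-s)\Big),\qquad s=\frac{\sqrt V}2.$$

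The function $\psi$ is positive and decreasing, and

$$\int_0^\infty\psi(V)\,dV=4\int_0^\infty\big(\varphi(s)-s\Phi(-s)\big)\,ds=1.$$

Let $\bar\psi=\min(\psi,1/\delta)$, extended by $1/\delta$ to $V\le0$. Use (16), condition on $\mathcal F_{j-1}$ in each $R_j^\pm$, and then apply (15):

$$\begin{aligned}\mathcal I&\le\sum_{j=a+1}^k(Q_j-Q_{j+1})\,\bar\psi(F^2v_j-F^3/L)+o(1)\\&\le\int_0^\infty\bar\psi\big((1-o(1))Q-o(1)\big)\,dQ+o(1)\le1+o(1).\end{aligned}$$

This contradicts (17), because $(1+\delta)(1-e^{-\delta})>\delta$. ■

**Theorem** *Let $0<\delta<1$ and $F\ge F_0(\delta)$. Let the library consist of $L$ independent Haar bases, and let $z$ be a unit vector independent of them.*

*(i) If $\kappa\le1-\delta$, then for every fixed $k$ and every selection rule, w.h.p. $\sigma_k^2\ge1-C_\delta/F^2$, where $C_\delta$ depends only on $\delta$.*

*(ii) If $\kappa\ge1+\delta$, there is $k$, independent of $N$, such that under the cyclic or the greedy rule, w.h.p. $\sigma_k^2\le2e^{-F^{1/4}}$. If $\kappa>F^7$, this bound may be replaced by any positive number.*

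*Proof:* There are finitely many sequences of bases of a given length. Lemma 4 therefore applies to all of them simultaneously, and so covers adaptive rules. Part (i) follows from Proposition 2.

For (ii), fix a number of steps. W.h.p., (9) holds at each of them until the stated energy level is reached. At such a step $i$, some basis has a fraction at least $p=F^{-5}/L$ of its coefficients above $(F+F^{-2})\sigma_i$ in modulus. The greedy rule then removes energy at least $F^2p\sigma_i^2$.

The cyclic rule visits that basis at a step $j+1\le i+L$. If $\|r_j-r_i\|^2<pF^{-4}\sigma_i^2/2$, at least half of those coefficients still exceed the threshold and are deleted. Otherwise,

$$\sigma_i^2-\sigma_j^2\ge\|r_j-r_i\|^2/L\ge pF^{-4}\sigma_i^2/(2L).$$

Under either rule, $L$ steps thus remove a fraction at least $F^{-9}L^{-2}/2$ of the current energy. The stated level is reached after a number of steps independent of $N$. ■

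If $F^2=2\ln L+3\ln\ln L+b$ and $L\to\infty$, then $\kappa\to2e^{-b/2}/\sqrt\pi$. Under both rules, the surviving fraction of the energy therefore tends to 1 when $b>\ln(4/\pi)$ and to 0 when $b<\ln(4/\pi)$. In this sense the critical constant is

$$\boxed{F_c^2=2\ln L+3\ln\ln L+\ln(4/\pi)+o(1).}\tag{18}$$

## V. Discussion

*1) Fixed points:* In [4] and [5], survival of the noise is decided by the existence of a non-null fixed point. In a library, a fixed point is a vector that has no outlier in any basis. Such vectors persist far into the range of collapse. The proof uses the truncation scheme of Lyubarskii and Vershynin [17].

**Proposition 4** *There is $c>0$ such that, for large $F$ and $1\le\kappa\le cF^2$, w.h.p. some vector $x$ satisfies $\|x-z\|\le C\sqrt\kappa\,F^{-3}$ and $\|Ax\|_\infty<F\|x\|$.*

*Proof:* Take $s=c'/F^2$, with $c'$ a small absolute constant such that $\theta(3s)\le1/2$. Start from $x_0=z$ and $t_0=F-1/F$, and set

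$$f_i=\operatorname{sign}(Ax_i)(|Ax_i|-t_i)_+,\quad x_{i+1}=x_i-A^*f_i,\quad t_{i+1}=t_i+\|f_i\|/\sqrt s.$$

By the law of large numbers, w.h.p. $\|f_0\|^2\le C\kappa F^{-6}$ and $\mu(\operatorname{supp}f_0)\le C\kappa F^{-4}$. The latter is at most $s$ if $c$ is small.

Suppose that $\mu(\operatorname{supp}f_i)\le s$. Since $Ax_{i+1}=(Ax_i-f_i)-Bf_i$, we have $|f_{i+1}|\le(|Bf_i|-\|f_i\|/\sqrt s)_+$. If the support of $f_{i+1}$ contained a set $S$ with $s<\mu(S)\le2s$, then $\|1_SBf_i\|>\|f_i\|$, contradicting (4). So this support has measure at most $s$, and (4) gives $\|f_{i+1}\|\le\|f_i\|/2$.

The $x_i$ therefore converge to a vector $x$ with $\|x-z\|\le3\|f_0\|$ and $\|Ax\|_\infty\le F-1/F+CF\|f_0\|$. As $F\|f_0\|\le C\sqrt c/F$, the claim holds for small $c$. ■

Thus for $1+\delta\le\kappa\le cF^2$, the algorithm starts within $O(F^{-2})$ of a non-null fixed point and still loses almost all of the noise.

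*2) Interpretation:* The following picture is heuristic. In the time $\tau$, a normalized coefficient behaves like the process $X$ in (8), which reaches $\pm F$ at rate $F\varphi(F)$. One deletion advances $\tau$ by $F^2/N$, and there are $LN$ coefficients. Each deletion thus causes $\kappa$ further deletions on average. The same feedback between resetting and diffusion appears in the Hébraud–Lequeux model of soft glasses [18].

The decomposition into a Gaussian part and an adapted part, with the budget (10), is akin to the stochastic control description of perceptron algorithms [19], [20]. Here each correction has size about $F$, which gives (15). The function $g$ then extracts the exact constant.

*3) Scope:* Proposition 1 and the Theorem show that, for large $F$, the number of bases that is safe for every library lies between $1/10$ and $1+o(1)$ times $1/(F^3\varphi(F))$. Here "safe" means that a fixed fraction of white Gaussian noise survives under every rule.

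The Theorem also covers a stop criterion of the kind used in [4]. Suppose that the algorithm halts when $L$ consecutive steps remove energy at most $\varepsilon$. It then takes a bounded number of steps, so (i) applies to its output for every fixed $\varepsilon>0$, and (ii) applies for small $\varepsilon$.

Three points are not settled. Part (i) does not cover a number of steps growing with $N$, although Proposition 1 does. For $1+\delta\le\kappa\le F^7$ and fixed $F$, we prove the bound $2e^{-F^{1/4}}$ but not convergence to zero. Finally, (18) is asymptotic and concerns random bases. The equation $\kappa=1$ suggests about 8 bases for the classical $F=3$ and about 117 for $F=4$, but these figures are extrapolations.

## VI. Conclusion

For long signals and large libraries of random bases, cyclic and greedy iterative denoising pass from keeping almost all of the noise to keeping almost none at $LF^3\varphi(F)=1$. Non-null fixed points remain close to the input through this transition, so their existence no longer guarantees a useful noise estimate. For white Gaussian noise and an arbitrary library, the conditions $F\ge3$ and $LF^3\varphi(F)\le1/10$ prevent collapse with a constant that does not depend on the signal length.
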